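\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\toP}{\stackrel{p}{\to}}
\newcommand{\toD}{\stackrel{d}{\to}}

\title{Estimation of scale functions for spectrally negative\\ L\'evy processes: a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

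\begin{document}
\maketitle

\begin{abstract}
Irie and Shimizu proved that their estimator of the Laguerre-type expansion of a $q$-scale function is consistent and asymptotically normal. We give a short, self-contained proof of their theorem. The kernels that define the estimator are Laplace transforms in the estimated parameters, so one convexity inequality replaces the uniform laws of large numbers and all the derivative and Lipschitz bounds. The proof also needs fewer assumptions. In place of a moment of order $4+\epsilon$ of the L\'evy measure, the first moment suffices when $q>0$, and the second when $q=0$.

\medskip\noindent
{\it Keywords:} Spectrally negative L\'evy process; scale function; Laguerre function; asymptotic normality; convexity.

\noindent
{\it MSC2020:} 60G51; 62G20; 62P05.
\end{abstract}

\section{Introduction}

Let $X$ be the {\it spectrally negative L\'evy process}
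\[
X_t=X_0+ct+\sigma W_t-L_t,\qquad t\ge0,
\]
where $X_0,c,\sigma$ are constants, $W$ is a Wiener process, and $L$ is an independent driftless subordinator whose L\'evy measure $\nu$ may be infinite. With $k_r(z):=e^{-rz}-1$, its {\it Laplace exponent} is
\[
\psi(r)=cr+\frac{\sigma^2}{2}r^2+\int_0^\infty k_r(z)\,\nu(\df z),\qquad r\ge0.
\]
For $q\ge0$, the {\it Lundberg exponent} $\Phi(q)$ is the largest root of $\psi(r)=q$. The {\it $q$-scale function} $W^{(q)}$ is the continuous function on $[0,\infty)$ whose Laplace transform equals $1/(\psi(r)-q)$ for $r>\Phi(q)$. Exit probabilities, ruin probabilities and the values of dividend strategies can be written in terms of it; see Kyprianou \cite{k14} and Kuznetsov {\it et al.} \cite{kkr12}.

Since $W^{(q)}$ is rarely explicit, it has been approximated by numerical inversion (Surya \cite{su08}), by phase-type fitting (Egami and Yamazaki \cite{ey14}) and by series expansions (Behme {\it et al.} \cite{bos23}). On the statistical side, Zhang and Su \cite{zs18,zs19} estimated Gerber--Shiu functions through their Laguerre coefficients, and Shimizu and Zhang \cite{sz19} obtained asymptotic normality for the ruin probability. Irie and Shimizu \cite{is24} extended this method to scale functions. They introduced a Laguerre-type expansion $W_K^{(q)}$ and an estimator of it. Their main theorem \cite[Theorem 3.2]{is24} states that the estimator is consistent, uniformly so when $q=0$, and asymptotically normal with an explicit variance. Theirs is the only earlier proof that we know.

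The difficulty in that theorem is that the empirical L\'evy measure is applied to kernels which themselves contain estimates of $D=\sigma^2/2$ and $\gamma=\Phi(q)$. In \cite{is24} this is handled by Taylor's formula and uniform laws of large numbers. These rest on fifteen bounds, uniform in the parameters, for the kernels, their derivatives and their increments \cite[Lemmas C.3 and C.4]{is24}, and on limit theorems imported from Shimizu \cite{s11}.

We observe that, apart from a scalar factor, each kernel is a Laplace transform in $(1/D,\gamma)$, and hence a difference of convex functions. The linearization error of a convex function near a point is controlled by its values at finitely many fixed points. So the limit theorem for a {\it fixed} integrand is enough (Lemma \ref{lem:convex}), and the same lemma linearizes the estimator of $\gamma$. The only bound on the kernels that remains is the one-line inequality \eqref{bound}. No derivative of these kernels is computed or estimated, and consistency needs no separate treatment except for its uniformity in $x$. As in \cite{is24}, the last step is the delta method.

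Using convexity in place of uniformity is a well-known device in $M$-estimation; see Andersen and Gill \cite{ag82}, Haberman \cite{h89}, Niemiro \cite{n92} and especially Hjort and Pollard \cite{hp93}. Lemma \ref{lem:convex} is a variant of it, and its deterministic counterpart is in Rockafellar \cite[Section 25]{r70}. Versions of Lemmas \ref{lem:D}, \ref{lem:clt} and \ref{lem:gamma} are due to Shimizu \cite{s11}, and Lemma \ref{lem:alg} is in \cite{zs18,sz19}. We prove all of them here. Beyond elementary analysis and probability, we quote only the Poisson formulas \eqref{poisson} and the generating function of the Laguerre polynomials.

Section \ref{sec:series} recalls the expansion $W_K^{(q)}$. Section \ref{sec:main} defines the estimators and states the results. The proofs are in the Appendix.

\bigskip\noindent{\bf\large Notation}
\begin{itemize}
\item $\R_+:=[0,\infty)$. Bold letters denote column vectors, $I$ is an identity matrix, and $|\cdot|$ is the $\ell^1$-norm. Gaussian laws $N$ and $N_d$ may be degenerate.
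\item For functions on $\R_+$, $\langle f,g\rangle:=\int_0^\infty fg\,\df x$, $f*g(x):=\int_0^xf(x-y)g(y)\,\df y$ and $\|f\|_\infty:=\sup|f|$.
\item $\nu(h):=\int h\,\df\nu$ and $\mu:=\int z\,\nu(\df z)$. Integrals of vectors are taken componentwise.
\item $J_t:=L_t-L_{t-}$. Sums over $t$ run over the jump times of $L$.
\item $\cH$ is the vector space of measurable $h:(0,\infty)\to\R$ with $\sup_z|h(z)|/z<\infty$ and $\nu(h^2)<\infty$.
\end{itemize}

\section{Series representation of $q$-scale functions}\label{sec:series}

The definitions in this section are those of \cite{is24}. Fix $q\ge0$, $\alpha>0$ and $K\in\N$, and assume the {\it net profit condition}
\begin{itemize}
\item[{\bf NPC}:] $c>\mu$.
\end{itemize}
Put $D_0:=\sigma^2/2$ and $\gamma_0:=\Phi(q)$. Since $\psi'\ge c-\mu>0$, we have $\gamma_0=0$ exactly when $q=0$. The letters $D,\gamma,p$ denote variables, and $\beta:=c/D+\gamma$. Formulas marked $(\sigma=0)$ do not depend on $D$.

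\subsection{The compound geometric distribution}

With $(D,\gamma)=(D_0,\gamma_0)$, let
\[
\wt f_q(x):=\begin{cases}
\displaystyle D^{-1}\int_0^x\df y\int_y^\infty e^{-\beta(x-y)-\gamma(z-y)}\,\nu(\df z),&(\sigma\ne0)\\[3mm]
\displaystyle c^{-1}\int_x^\infty e^{-\gamma(z-x)}\,\nu(\df z).&(\sigma=0)
\end{cases}
\]
For bounded measurable $u:\R_+\to\R$, and for $D>0$ and $\gamma\ge0$, define the kernel
\begin{equation}\label{kernel}
H_u(z;D,\gamma):=\begin{cases}
\displaystyle D^{-1}\int_0^z\df y\int_y^\infty e^{-\beta(x-y)-\gamma(z-y)}u(x)\,\df x,&(\sigma\ne0)\\[3mm]
\displaystyle c^{-1}\int_0^z e^{-\gamma(z-x)}u(x)\,\df x.&(\sigma=0)
\end{cases}
\end{equation}
Because $D\beta\ge c$, in both cases
\begin{equation}\label{bound}
|H_u(z;D,\gamma)|\le\frac{\|u\|_\infty}{c}\int_0^ze^{-\gamma t}\,\df t\le\frac{\|u\|_\infty}{c}\min(z,1/\gamma),
\end{equation}
and Fubini's theorem gives
\begin{equation}\label{fubini}
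\langle\wt f_q,u\rangle=\nu\big(H_u(\cdot;D_0,\gamma_0)\big).
\end{equation}
In particular $p_0:=\langle\wt f_q,1\rangle\le\mu/c<1$. Hence $G_q:=(1-p_0)\big(1+\sum_{j\ge1}\wt f_q^{*j}*1\big)$ is a compound geometric distribution function on $\R_+$. It satisfies $G_q=1-p_0+\wt f_q*G_q$, so its tail $\ol G_q:=1-G_q$ satisfies
\begin{equation}\label{dre}
\ol G_q=\wt F_q+\wt f_q*\ol G_q,\qquad \wt F_q(x):=\int_x^\infty\wt f_q(y)\,\df y.
\end{equation}

\subsection{Laguerre coefficients}

The {\it Laguerre functions} and their exponential integrals are
\[
\varphi_k(x):=\sqrt{2\alpha}\,e^{-\alpha x}\sum_{j=0}^k\binom kj\frac{(-2\alpha x)^j}{j!},\qquad
\Psi_k(x;b):=\int_0^xe^{b(x-y)}\varphi_k(y)\,\df y.
\]
Write $\mb\varphi:=(\varphi_k)_{k=0}^K$ and $\mb\Psi:=(\Psi_k)_{k=0}^K$, and let
\[
\mb a^f:=\langle\wt f_q,\mb\varphi\rangle,\qquad
\mb a^F:=\langle\wt F_q,\mb\varphi\rangle=\langle\wt f_q,\mb\Psi(\cdot;0)\rangle,\qquad
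\mb a^G:=\langle\ol G_q,\mb\varphi\rangle.
\]
Let $\mb H$ be the vector of the $2K+3$ kernels $H_u$ obtained from the bounded functions
\[
u=\varphi_0,\dots,\varphi_K,\ \Psi_0(\cdot;0),\dots,\Psi_K(\cdot;0),\ 1.
\]
By \eqref{fubini}, the stacked vector $\mb\xi_0:=(\mb a^f,\mb a^F,p_0)$ equals $\nu(\mb H(\cdot;D_0,\gamma_0))$.

For $\mb a=(a_k)_{k=0}^K$, with $a_k:=0$ for $k<0$, define the lower triangular matrix
\[
R(\mb a):=\frac1{\sqrt{2\alpha}}\big(a_{k-l}-a_{k-l-1}\big)_{0\le k,l\le K}.
\]
The matrices of \cite{is24} are then $A_K^f=I-R(\mb a^f)$ and, in block form, $B_K=-\big(R(\mb a^G),\ I\big)$.

\begin{lemma}\label{lem:alg}
We have $R(\mb a)\mb b=R(\mb b)\mb a$ for all $\mb a,\mb b\in\R^{K+1}$. The matrix $A_K^f$ is invertible, and $A_K^f\mb a^G=\mb a^F$.
\end{lemma}
\begin{proof}
See Section \ref{proof:alg}.
\end{proof}

\subsection{Laguerre-type expansion for $q$-scale functions}

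Feng and Shimizu \cite{fs13} expressed $W^{(q)}$ through $G_q$. Replacing $\ol G_q$ by its partial Laguerre sum $\mb a^G\cdot\mb\varphi$ leads to the following approximation.

\begin{defn}[Irie and Shimizu \cite{is24}]\label{def:W}
Let
\begin{align*}
P(x;p,\gamma,D)&:=\frac{e^{\gamma x}-e^{-\beta x}}{D(1-p)(\beta+\gamma)},&
\mb Q(x;p,\gamma,D)&:=\frac{\gamma\mb\Psi(x;\gamma)+\beta\mb\Psi(x;-\beta)}{D(1-p)(\beta+\gamma)},&&(\sigma\ne0)\\
P(x;p,\gamma,D)&:=\frac{e^{\gamma x}}{c(1-p)},&
\mb Q(x;p,\gamma,D)&:=\frac{\mb\varphi(x)+\gamma\mb\Psi(x;\gamma)}{c(1-p)}.&&(\sigma=0)
\end{align*}
The $K$th expansions of $W^{(q)}$ and of $Z^{(q)}(x)=1+q\int_0^xW^{(q)}(y)\,\df y$ are
\[
W_K^{(q)}(x):=P(x;p_0,\gamma_0,D_0)-\mb Q(x;p_0,\gamma_0,D_0)\cdot\mb a^G,\qquad
Z_K^{(q)}(x):=1+q\int_0^xW_K^{(q)}(y)\,\df y.
\]
\end{defn}

\section{Statistical inference: Main theorems}\label{sec:main}

\subsection{Sampling scheme and estimators}

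The constant $c$ is known. The data are $X_{i\Delta_n}$ for $0\le i\le n$, and the jumps $J_t>\epsilon_n$ up to time $T_n:=n\Delta_n$. Limits are taken as $n\to\infty$, with $\Delta_n\to0$, $T_n\to\infty$ and $\epsilon_n\to0$. We use the conditions
\begin{itemize}
\item[{\bf S1}:] $n\Delta_n^2\to0$.
\item[{\bf S2}:] $\int_{(0,\epsilon_n]}(z+z^2)\,\nu(\df z)=o(T_n^{-1/2})$.
\item[{\bf M}:] $q>0$ or $\int z^2\,\nu(\df z)<\infty$.
\end{itemize}
S1 and S2 are as in \cite{is24}. There, for every $q$, one also assumes $\nu(z\vee z^{k+\epsilon})<\infty$ for some $\epsilon>0$, with $k=2$ for consistency and $k=4$ for normality. Either assumption implies M.

The basic estimators (see Jacod \cite{j07} and Shimizu \cite{s11}) are
\begin{gather*}
\wh\nu_n(h):=\frac1{T_n}\sum_{t\le T_n}h(J_t)\I_{\{J_t>\epsilon_n\}},\\
\wh D_n:=\frac12\Bigg(\sum_{i=1}^{\lfloor1/\Delta_n\rfloor}(X_{i\Delta_n}-X_{(i-1)\Delta_n})^2-\sum_{t\le1}J_t^2\I_{\{J_t>\epsilon_n\}}\Bigg).
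\end{gather*}
Put $\wh\psi_n(r):=cr+\wh D_nr^2+\wh\nu_n(k_r)$. If $q=0$, let $\wh\gamma_n:=0$. If $q>0$, let $\wh\gamma_n$ minimize $|\wh\psi_n-q|^2$ over a fixed bounded open set $\Theta\subset\R_+$ containing $\gamma_0$. The estimators of \cite{is24} are
\begin{gather*}
\wh{\mb\xi}_n=(\wh{\mb a}^f,\wh{\mb a}^F,\wh p_n):=\wh\nu_n\big(\mb H(\cdot;\wh D_n,\wh\gamma_n)\big),\qquad
\wh{\mb a}^G:=\big(I-R(\wh{\mb a}^f)\big)^{-1}\wh{\mb a}^F,\\
\wh W_K^{(q)}(x):=P(x;\wh p_n,\wh\gamma_n,\wh D_n)-\mb Q(x;\wh p_n,\wh\gamma_n,\wh D_n)\cdot\wh{\mb a}^G,
\end{gather*}
and $\wh Z_K^{(q)}(x):=1+q\int_0^x\wh W_K^{(q)}(y)\,\df y$. They may be given any value on the event where an expression is undefined. The proofs show that the probability of this event tends to zero.

\subsection{Main theorems}

To write the variance, put
\begin{gather*}
\wt H(z):=\frac{1-e^{-\gamma_0z}}{\psi'(\gamma_0)},\qquad
\wt{\mb H}:=\begin{pmatrix}\mb H\\ \wt H\end{pmatrix},\qquad
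\Sigma_K:=\nu\big(\wt{\mb H}\wt{\mb H}^\top\big),\qquad
\Gamma_K:=\begin{pmatrix}I&\nu(\partial_\gamma\mb H)\\ \mb0^\top&1\end{pmatrix},\\
C_K(x):=\Big(\mb Q^\top(A_K^f)^{-1}B_K,\ \ \partial_pP-\partial_p\mb Q\cdot\mb a^G,\ \ \partial_\gamma P-\partial_\gamma\mb Q\cdot\mb a^G\Big).
\end{gather*}
Here $\mb H$, $P$, $\mb Q$ and their derivatives are evaluated at the true parameters, and $C_K(x)$ is a row vector of length $2K+4$. If $q=0$, then $\wt H=0$, so the last column of $\Gamma_K$ plays no role and may be ignored.

\begin{thm}\label{thm:W}
Assume NPC, S1, S2 and M. For $q\ge0$, $K\in\N$ and $x\in\R_+$, we have $\wh W_K^{(q)}(x)\toP W_K^{(q)}(x)$ and
\[
\sqrt{T_n}\Big(\wh W_K^{(q)}(x)-W_K^{(q)}(x)\Big)\toD N\big(0,\sigma_K(x)\big),\qquad
\sigma_K(x):=[C_K(x)\Gamma_K]\Sigma_K[C_K(x)\Gamma_K]^\top.
\]
For $q=0$ we also have $\sup_{x\in\R_+}\big|\wh W_K^{(0)}(x)-W_K^{(0)}(x)\big|\toP0$.
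\end{thm}
\begin{proof}
See Section \ref{proof:W}.
\end{proof}

The same argument gives \cite[Theorem 3.3 and Corollary 3.4]{is24}.

\begin{cor}\label{cor:Z}
Under the same assumptions, let $C_K^*(x):=\int_0^xC_K(y)\,\df y$, and let $V$ be the matrix with rows $C_K(x)\Gamma_K$ and $qC_K^*(x)\Gamma_K$. Then
\[
\sqrt{T_n}\begin{pmatrix}\wh W_K^{(q)}(x)-W_K^{(q)}(x)\\ \wh Z_K^{(q)}(x)-Z_K^{(q)}(x)\end{pmatrix}\toD N_2\big(\mb0,V\Sigma_KV^\top\big).
\]
In particular $\wh Z_K^{(q)}(x)\toP Z_K^{(q)}(x)$. For $q=0$, both $\wh Z_K^{(0)}$ and $Z_K^{(0)}$ are identically $1$.
\end{cor}
\begin{proof}
See Section \ref{proof:Z}.
\end{proof}

\begin{remark}
We have corrected the following misprints in the formulas of \cite{is24}.
\begin{itemize}
\item[(i)] The contrast for $\wh\gamma_n$ is printed with $-\wh\nu_n(k_r)$. It estimates $\psi(r)-q$, as intended, only with the plus sign.
\item[(ii)] The function $\wt H$ is printed as $k_r(z)/\psi'(z)$ at $r=\gamma_0$. Lemma \ref{lem:gamma} shows that it is $-k_r(z)/\psi'(r)$, which agrees with the variance of $\wh\gamma_n$ stated in \cite[Lemma A.5]{is24}.
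\item[(iii)] For $D>0$ the kernels are printed with $e^{-\gamma(z-x)}$. The factor $e^{-\gamma(z-y)}$ in \eqref{kernel} is the one used in the proof of \cite[Lemma B.1]{is24}.
\item[(iv)] The constant $1$ is missing from $\wh Z_K^{(q)}$, and the term $1-e^{\gamma x}$ in the primitive $P^*$ of $P$ has the wrong sign.
\end{itemize}
\end{remark}

\begin{remark}
Like \cite{is24}, we treat $\sigma\ne0$ and $\sigma=0$ as two models, each with its own formulas. One need not know which model holds. By Lemma \ref{lem:D}, using the first set of formulas exactly when $\wh D_n>T_n^{-1/2}$ is the right choice with probability tending to one. That lemma is all we use about $\wh D_n$, so one may also take $\wh D_n=0$ when $\sigma=0$.
\end{remark}

\begin{remark}
Condition M cannot be dropped from the statement. For $q=0$ the last component of $\mb H$ is $z/c$, so $\Sigma_K$ is finite only if $\nu$ has a second moment. As in \cite{is24}, the order $K$ is fixed throughout.
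\end{remark}

\bigskip\noindent{\bf\Large Appendix}
\appendix

\medskip\noindent
From now on NPC, S1, S2 and M are in force.

\section{Some auxiliary statistics}

The pairs $(t,J_t)$ form a Poisson point process with intensity $\df t\,\nu(\df z)$. Hence, for $h\in L^1(\nu)$ and sums over a time interval of length $\tau$,
\begin{equation}\label{poisson}
\E\sum_th(J_t)=\tau\nu(h),\qquad
\E\sum_{s\ne t}J_sJ_t=(\tau\mu)^2,\qquad
\E\, e^{\mathrm i\sum_th(J_t)}=e^{\tau\nu(e^{\mathrm ih}-1)};
\end{equation}
see Kingman \cite[Chapter 3]{k93}.

\subsection{Estimator of $D_0$}

\begin{lemma}\label{lem:D}
$\wh D_n-D_0=o_p(T_n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $m:=\lfloor1/\Delta_n\rfloor$. For $1\le i\le m$, let $b_i$ and $l_i$ be the increments of $ct+\sigma W_t$ and of $L_t$ over $((i-1)\Delta_n,i\Delta_n]$. Then
\begin{align*}
2(\wh D_n-D_0)={}&\Big(\sum_ib_i^2-\sigma^2\Big)-2\sum_ib_il_i+\Big(\sum_il_i^2-\sum_{t\le m\Delta_n}J_t^2\Big)\\
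&-\sum_{m\Delta_n<t\le1}J_t^2+\sum_{t\le1}J_t^2\I_{\{J_t\le\epsilon_n\}}.
\end{align*}
The $b_i$ are independent $N(c\Delta_n,\sigma^2\Delta_n)$ variables, so the first term has mean and variance $O(\Delta_n)$. The second has absolute mean at most $2m\,\E|b_1|\,\mu\Delta_n=O(\Delta_n^{1/2})$. The third is the sum of $J_sJ_t$ over pairs $s\ne t$ in a common interval, so it is nonnegative with mean $m(\mu\Delta_n)^2=O(\Delta_n)$. The fourth is at most $(L_1-L_{m\Delta_n})^2$ in absolute value, and $\E(L_1-L_{m\Delta_n})\le\mu\Delta_n$. These four terms are therefore $O_p(\Delta_n^{1/2})$, which is $o_p(T_n^{-1/2})$ by S1. The last term is nonnegative with mean $o(T_n^{-1/2})$ by S2.
\end{proof}

\subsection{Estimator of $\nu$-functionals}

\begin{lemma}\label{lem:clt}
For $\mb h\in\cH^d$, $\sqrt{T_n}(\wh\nu_n-\nu)(\mb h)\toD N_d(\mb0,\nu(\mb h\mb h^\top))$. In particular $\wh\nu_n(\mb h)\toP\nu(\mb h)$.
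\end{lemma}
\begin{proof}
By the Cram\'er--Wold device we may take $d=1$. Let $Y_n:=T_n^{-1}\sum_{t\le T_n}h(J_t)$. By \eqref{poisson} and S2, $\E|Y_n-\wh\nu_n(h)|\le\int_{(0,\epsilon_n]}|h|\,\df\nu=o(T_n^{-1/2})$. The characteristic function of $\sqrt{T_n}(Y_n-\nu(h))$ at $s$ is
\[
\exp\int T_n\Big(e^{\mathrm ish/\sqrt{T_n}}-1-\mathrm ish/\sqrt{T_n}\Big)\df\nu\ \longrightarrow\ e^{-s^2\nu(h^2)/2},
\]
since the integrand tends to $-s^2h^2/2$ and is dominated by $s^2h^2/2$.
\end{proof}

The next lemma is the key step. It passes from fixed to estimated integrands, and none of its hypotheses is a uniform bound.

\begin{lemma}\label{lem:convex}
Let $U\subset\R^d$ be open and convex, let $\theta_0\in U$, and let $h_\theta\in\cH$ for each $\theta\in U$. Suppose that, for each $z$, the map $\theta\mapsto h_\theta(z)$ is convex, and is differentiable at $\theta_0$ with gradient $\dot h(z)$. Then $\dot h\in\cH^d$, and $\wh\theta_n\toP\theta_0$ implies
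\[
\wh\nu_n(h_{\wh\theta_n})=\wh\nu_n(h_{\theta_0})+\nu(\dot h)\cdot(\wh\theta_n-\theta_0)+o_p(1)\,|\wh\theta_n-\theta_0|.
\]
\end{lemma}
\begin{proof}
We may take $\theta_0=0$. Let $\mb e_1,\dots,\mb e_d$ be the standard basis, and let $\delta>0$ be so small that all $\pm\delta\mb e_i$ lie in $U$. By convexity $\dot h_i$ lies between the two difference quotients $\pm(h_{\pm\delta\mb e_i}-h_0)/\delta$. Hence $\dot h\in\cH^d$, and $\wh\nu_n(\dot h)\toP\nu(\dot h)$ by Lemma \ref{lem:clt}.

It remains to treat $g_\theta:=h_\theta-h_0-\dot h\cdot\theta$, which is nonnegative, convex in $\theta$, and zero at $\theta=0$. A point with $|\theta|\le\delta$ is a convex combination of $0$ and the $\pm\delta\mb e_i$, in which the latter have total weight $|\theta|/\delta$. Therefore
\[
0\le g_\theta\le|\theta|\,\rho_\delta\quad(|\theta|\le\delta),\qquad\text{where}\quad
\rho_\delta:=\frac1\delta\sum_{i=1}^d(g_{\delta\mb e_i}+g_{-\delta\mb e_i})\in\cH.
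\]
As $\delta\downarrow0$, $\rho_\delta$ decreases by convexity and tends to $0$ by differentiability, so $\nu(\rho_\delta)\to0$. Given $\eta>0$, fix $\delta$ with $\nu(\rho_\delta)<\eta$. With probability tending to one, $|\wh\theta_n|\le\delta$ and, by Lemma \ref{lem:clt}, $\wh\nu_n(\rho_\delta)<\eta$. On that event $0\le\wh\nu_n(g_{\wh\theta_n})\le\eta|\wh\theta_n|$.
\end{proof}

\subsection{Estimator of $\gamma_0$}

Since $|k_r(z)|\le\min(rz,1)$, the functions $k_r$ and $\wt H$ belong to $\cH$.

\begin{lemma}\label{lem:gamma}
$\wh\gamma_n-\gamma_0=(\wh\nu_n-\nu)(\wt H)+o_p(T_n^{-1/2})=O_p(T_n^{-1/2})$.
\end{lemma}
\begin{proof}
For $q=0$ we have $\wh\gamma_n=\gamma_0=0$ and $\wt H=0$. Let $q>0$ and $\bar r:=\sup\Theta$. By Lemmas \ref{lem:D} and \ref{lem:clt}, $\wh\psi_n(r)\toP\psi(r)$ for each $r$. By Lemma \ref{lem:D} and the law of large numbers for $L$,
\[
\inf_{0\le r\le\bar r}\wh\psi_n'(r)\ge c-L_{T_n}/T_n-2\bar r|\wh D_n-D_0|\toP c-\mu>0.
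\]
For small $\delta>0$ we have $[\gamma_0-\delta,\gamma_0+\delta]\subset\Theta$ and $\psi(\gamma_0-\delta)<q<\psi(\gamma_0+\delta)$. So, with probability tending to one, $\wh\psi_n-q$ has exactly one zero in $\Theta$, and it lies within $\delta$ of $\gamma_0$. This zero is $\wh\gamma_n$, and hence $\wh\gamma_n\toP\gamma_0$. On the same event, Lemma \ref{lem:convex} for the convex family $(k_r)_{r>0}$ gives
\[
0=\wh\psi_n(\wh\gamma_n)-\psi(\gamma_0)=(\wh\nu_n-\nu)(k_{\gamma_0})+\big(\psi'(\gamma_0)+o_p(1)\big)(\wh\gamma_n-\gamma_0)+(\wh D_n-D_0)\wh\gamma_n^2.
\]
On the right, the first term is $O_p(T_n^{-1/2})$ and the last is $o_p(T_n^{-1/2})$. Solving for $\wh\gamma_n-\gamma_0$ proves the claim.
\end{proof}

\section{Estimators of $p_0$, $\mb a^f$ and $\mb a^F$}

By \eqref{bound} and M, every $H_u(\cdot;D_0,\gamma_0)$ is in $\cH$. Thus $\wt{\mb H}\in\cH^{2K+4}$.

\begin{thm}\label{thm:coef}
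We have
\[
\begin{pmatrix}\wh{\mb\xi}_n-\mb\xi_0\\ \wh\gamma_n-\gamma_0\end{pmatrix}=\Gamma_K\,(\wh\nu_n-\nu)(\wt{\mb H})+o_p(T_n^{-1/2})=O_p(T_n^{-1/2}).
\]
\end{thm}
\begin{proof}
By Lemmas \ref{lem:clt} and \ref{lem:gamma}, it suffices to show for each bounded measurable $u$ that
\begin{equation}\label{linear}
\wh\nu_n\big(H_u(\cdot;\wh D_n,\wh\gamma_n)\big)=\wh\nu_n\big(H_u(\cdot;D_0,\gamma_0)\big)+\nu\big(\partial_\gamma H_u(\cdot;D_0,\gamma_0)\big)(\wh\gamma_n-\gamma_0)+o_p(T_n^{-1/2}),
\end{equation}
where the middle term is absent if $q=0$. By linearity in $u$ we may assume $u\ge0$.

Let $\theta$ list the parameters of \eqref{kernel} that are estimated: $1/D$ if $\sigma\ne0$, and $\gamma$ if $q>0$. If the list is empty, \eqref{linear} is trivial. Otherwise let $U$ be the open positive orthant, and put $h_\theta:=(D/D_0)H_u(\cdot;D,\gamma)$, omitting the factor $D/D_0$ if $\sigma=0$. By \eqref{bound} and M, $h_\theta\in\cH$ for $\theta\in U$. Since $\beta=c/D+\gamma$, the exponents in \eqref{kernel} are linear in $\theta$. So $\theta\mapsto h_\theta(z)$ is the Laplace transform of a positive measure and is finite on $U$. It is therefore convex and differentiable there.

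By Lemmas \ref{lem:D} and \ref{lem:gamma}, the estimation error is $o_p(T_n^{-1/2})$ in the coordinate $1/D$, and $O_p(T_n^{-1/2})$ in the coordinate $\gamma$. Lemma \ref{lem:convex} now shows that $\wh\nu_n(h_{\wh\theta_n})$ equals the right side of \eqref{linear}, which is $O_p(1)$. Removing the factor $\wh D_n/D_0=1+o_p(T_n^{-1/2})$, if present, gives \eqref{linear}.
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:alg}}\label{proof:alg}

The $k$th entry of $R(\mb a)\mb b$ is the coefficient of $s^k$ in $(2\alpha)^{-1/2}(1-s)(\sum_ia_is^i)(\sum_jb_js^j)$, which is symmetric in $\mb a$ and $\mb b$. The generating function of the Laguerre polynomials (Szeg\H{o} \cite[Section 5.1]{sz75}) reads
\[
\sum_{k\ge0}\varphi_k(x)s^k=\frac{\sqrt{2\alpha}}{1-s}\exp\Big(-\alpha x\,\frac{1+s}{1-s}\Big),\qquad|s|<1,
\]
so $\mb\varphi(x+y)=R(\mb\varphi(x))\mb\varphi(y)$. Integrating against $\wt f_q(x)\ol G_q(y)\,\df x\,\df y$ gives $\langle\wt f_q*\ol G_q,\mb\varphi\rangle=R(\mb a^f)\mb a^G$. Thus \eqref{dre} yields $\mb a^G=\mb a^F+R(\mb a^f)\mb a^G$. Finally, $A_K^f$ is triangular with diagonal entries $1-\int_0^\infty e^{-\alpha x}\wt f_q(x)\,\df x\ge1-p_0>0$. \qed

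\subsection{Proof of Theorem \ref{thm:W}}\label{proof:W}

For $\zeta=(\mb a,\mb b,p,\gamma,D)$ let
\[
\mb g:=(I-R(\mb a))^{-1}\mb b,\qquad w(x;\zeta):=P(x;p,\gamma,D)-\mb Q(x;p,\gamma,D)\cdot\mb g.
\]
Put $\wh\zeta_n:=(\wh{\mb\xi}_n,\wh\gamma_n,\wh D_n)$ and $\zeta_0:=(\mb\xi_0,\gamma_0,D_0)$. Then $\wh W_K^{(q)}(x)=w(x;\wh\zeta_n)$, and $W_K^{(q)}(x)=w(x;\zeta_0)$ by Lemma \ref{lem:alg}. The matrix $A_K^f$ is invertible and no denominator in Definition \ref{def:W} vanishes at $\zeta_0$. Hence $w$ is smooth in $(x,\zeta)$ for $\zeta$ near $\zeta_0$. Differentiating $(I-R(\mb a))\mb g=\mb b$ at $\zeta_0$ and using the symmetry in Lemma \ref{lem:alg}, we get
\[
A_K^f\,\df\mb g=R(\mb a^G)\,\df\mb a+\df\mb b=-B_K\begin{pmatrix}\df\mb a\\ \df\mb b\end{pmatrix}.
\]
So the derivative of $w(x;\cdot)$ with respect to $(\mb a,\mb b,p,\gamma)$ at $\zeta_0$ is $C_K(x)$. By Theorem \ref{thm:coef} and Lemma \ref{lem:D},
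\begin{equation}\label{expansion}
\wh W_K^{(q)}(x)-W_K^{(q)}(x)=C_K(x)\Gamma_K\,(\wh\nu_n-\nu)(\wt{\mb H})+o_p(T_n^{-1/2}).
\end{equation}
Lemma \ref{lem:clt} gives the normal limit, and with it consistency.

Now let $q=0$, so that $\wh\gamma_n=\gamma_0=0$, and put
\[
v:=\frac{1-\mb a^G\cdot\mb\varphi}{c(1-p_0)},\qquad \wh v_n:=\frac{1-\wh{\mb a}^G\cdot\mb\varphi}{c(1-\wh p_n)}.
\]
Since $\mb\varphi$ is bounded and $\wh\zeta_n\toP\zeta_0$, we have $\|\wh v_n-v\|_\infty\toP0$. If $\sigma=0$, then $W_K^{(0)}=v$ and $\wh W_K^{(0)}=\wh v_n$, and we are done. If $\sigma\ne0$, Definition \ref{def:W} reads $W_K^{(0)}=\pi_{D_0}*v$ and $\wh W_K^{(0)}=\pi_{\wh D_n}*\wh v_n$, where $\pi_D(x):=(c/D)e^{-cx/D}$ is a probability density. The map $D\mapsto\pi_D$ is continuous in $L^1$ by Scheff\'e's lemma, so
\[
\big\|\wh W_K^{(0)}-W_K^{(0)}\big\|_\infty\le\|\wh v_n-v\|_\infty+\|v\|_\infty\,\|\pi_{\wh D_n}-\pi_{D_0}\|_{L^1}\toP0.
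\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:Z}}\label{proof:Z}

The map $\zeta\mapsto1+q\int_0^xw(y;\zeta)\,\df y$ is smooth near $\zeta_0$, and its derivative with respect to $(\mb a,\mb b,p,\gamma)$ at $\zeta_0$ is $qC_K^*(x)$. So \eqref{expansion} also holds with $Z$ in place of $W$ and $qC_K^*$ in place of $C_K$. Stack the two expansions and apply Lemma \ref{lem:clt}. \qed

\begin{thebibliography}{99}
\bibitem{ag82} Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} {\bf 10}, 1100--1120.
\bibitem{bos23} Behme, A., Oechsler, D. and Schilling, R. L. (2023). On $q$-scale functions of spectrally negative L\'evy processes. {\it Adv. Appl. Probab.} {\bf 55}, 56--84.
\bibitem{ey14} Egami, M. and Yamazaki, K. (2014). Phase-type fitting of scale functions for spectrally negative L\'evy processes. {\it J. Comput. Appl. Math.} {\bf 264}, 1--22.
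\bibitem{fs13} Feng, R. and Shimizu, Y. (2013). On a generalization from ruin to default in a L\'evy insurance risk model. {\it Methodol. Comput. Appl. Probab.} {\bf 15}, 773--802.
\bibitem{h89} Haberman, S. J. (1989). Concavity and estimation. {\it Ann. Statist.} {\bf 17}, 1631--1661.
\bibitem{hp93} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
\bibitem{is24} Irie, H. and Shimizu, Y. (2024). Approximation and estimation of scale functions for spectrally negative L\'evy processes. arXiv:2402.13599, version dated October 23, 2024.
\bibitem{j07} Jacod, J. (2007). Asymptotic properties of power variations of L\'evy processes. {\it ESAIM Probab. Stat.} {\bf 11}, 173--196.
\bibitem{k93} Kingman, J. F. C. (1993). {\it Poisson Processes}. Oxford University Press.
\bibitem{kkr12} Kuznetsov, A., Kyprianou, A. E. and Rivero, V. (2012). The theory of scale functions for spectrally negative L\'evy processes. In {\it L\'evy Matters II}, Springer, 97--186.
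\bibitem{k14} Kyprianou, A. E. (2014). {\it Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.
\bibitem{n92} Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. {\it Ann. Statist.} {\bf 20}, 1514--1533.
\bibitem{r70} Rockafellar, R. T. (1970). {\it Convex Analysis}. Princeton University Press.
\bibitem{s11} Shimizu, Y. (2011). Estimation of the expected discounted penalty function for L\'evy insurance risks. {\it Math. Methods Statist.} {\bf 20}, 125--149.
\bibitem{sz19} Shimizu, Y. and Zhang, Z. (2019). Asymptotically normal estimators of the ruin probability for L\'evy insurance surplus from discrete samples. {\it Risks} {\bf 7}, 37.
\bibitem{su08} Surya, B. A. (2008). Evaluating scale functions of spectrally negative L\'evy processes. {\it J. Appl. Probab.} {\bf 45}, 135--149.
\bibitem{sz75} Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
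\bibitem{zs18} Zhang, Z. and Su, W. (2018). A new efficient method for estimating the Gerber--Shiu function in the classical risk model. {\it Scand. Actuar. J.} {\bf 2018}, 426--449.
\bibitem{zs19} Zhang, Z. and Su, W. (2019). Estimating the Gerber--Shiu function in a L\'evy risk model by Laguerre series expansion. {\it J. Comput. Appl. Math.} {\bf 346}, 133--149.
\end{thebibliography}

\end{document}
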